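# Worst-Case Trade-offs between Prior Statistics and Sample Size in Frequent Itemset Mining

Claude

*Autonomous unpublished manuscript*

## Abstract

When transactions have at most $\Delta\ge\ln(1/\theta)$ items, a sample of size $O(\Delta/(\epsilon^2\theta))$ suffices to mine the $\theta$-frequent itemsets with relative tolerance $\epsilon$. This is the longest transaction (LT) bound. The VISTA report [2] asks whether advance knowledge of database statistics leads to substantially better bounds, and examines one such statistic.

We answer the worst-case form of this question for statistics that are averages over the rows. Take $\epsilon\le1/8$, at least $2\Delta$ items and no limit on the number of rows, and let $\theta\to0$ with $\ln(1/\epsilon\theta)=o(\Delta)$. Suppose that the miner knows the exact support of every itemset of size at most $k$. We find two thresholds, each sharp to a factor $1+o(1)$. The LT bound remains optimal in order until $k=\sqrt{\Delta\ln(1/\theta)}$, and sampling becomes unnecessary at $k=\sqrt{2\Delta\ln(1/\epsilon\theta)}$. In between, we determine the optimal sample size within a factor $O(\ln^2(1/\epsilon\theta))$.

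Other choices of averages do not avoid this barrier. For an absolute constant $c>0$, no fixed list of $\exp(c\sqrt{\Delta\ln(1/\theta)})$ rational-valued row averages improves the order of the LT bound. This number is optimal up to the constant $c$ and a factor logarithmic in the number of items. Our lower bounds cover adaptive stopping rules, and hold even if the miner is also shown the whole database up to a renaming of its items.

# Chapter 1. Introduction

A database system rarely meets its data for the first time when a mining query arrives. It already holds item counts, histograms, and perhaps the results of earlier scans. It is natural to hope that such knowledge can replace much of a random sample. We study how much knowledge is required before this can be guaranteed.

## 1.1 Sampling for Frequent Itemset Mining

Frequent itemset mining (FIM) seeks the itemsets contained in at least a fraction $\theta$ of the transactions. Apriori [1] finds them level by level, with one scan for each itemset size. Toivonen [21] showed how a random sample can do most of this work.

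Several later methods supplement the sample with other information. FAST [5] trims a sample so that its item supports agree with those estimated from a larger one. The VISTA report [2] takes the number of maximal frequent itemsets as given, suggesting that this may be the most informative statistic a miner could receive. Its resulting bound is still well above the sample sizes observed to suffice, and the report turns to an adaptive voting algorithm.

## 1.2 Theoretical Bounds

Chakaravarthy, Pandit and Sabharwal [4] proved the LT bound
$$O\left(\frac{\Delta+\ln(h/\theta)}{\epsilon^2\theta}\right)$$
for success probability $1-1/h$. Riondato and Upfal [18] gave bounds in terms of VC-dimension. Lower bounds for sampling are known for general range spaces [13] and for top-$K$ mining on a sample [17]. In these lower bounds the sample is the only source of information.

Liberty et al. [14] proved that, in many regimes, a sample is essentially the shortest summary from which supports can be estimated. A simpler proof of a special case appears in [6]. These results count bits, so they give no obstruction once the statistics take more space than a sample, as ours may by a wide margin. Sampling with known single-attribute marginals has been studied for the different problem of counting distinct combinations [22].

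## 1.3 Supports from Statistics Alone

The opposite extreme, with statistics but no sample, is approximate inclusion–exclusion. It was introduced by Linial and Nisan [15], sharpened by Kahn, Linial and Samorodnitsky [10], and applied to itemsets by Mannila and Toivonen [16]. The polynomial estimates of [3, 7, 8] settle its order of magnitude. To determine the support of a $\Delta$-itemset within a small additive error $\gamma\ge2^{-\Delta}$, one needs the supports of its subsets up to size $\Theta(\sqrt{\Delta\ln(1/\gamma)})$.

This says roughly when the statistics suffice by themselves. It leaves open how much sampling they save before that point.

## 1.4 Contributions

Let $S_k$ be the optimal worst-case sample size when all supports of itemsets of size at most $k$ are known. Put
$$L=\ln\frac{\binom{\Delta+k+1}{k+1}}{\binom{\Delta}{k+1}},\qquad k_1=\sqrt{\Delta\ln\frac1\theta},\qquad k_2=\sqrt{2\Delta\ln\frac1{\epsilon\theta}}.\tag{1.1}$$
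For $k=o(\Delta)$ we have $L\sim(k+1)^2/\Delta$. Our first result is shown in Table 1.1.

| Known itemset sizes | Optimal sample size $S_k$ |
|---|---|
| $k\le(1-\eta)k_1$ | $\Theta_\eta\big(\Delta/(\epsilon^2\theta)\big)$ |
| $k_1\le k\le(1-\eta)k_2$ | $\Delta e^{-L}/(\epsilon\theta)^2$, within a factor $O(\ln^2(1/\epsilon\theta))$ |
| $k\ge(1+\eta)k_2$ | $0$ |

*Table 1.1: The trade-off for fixed $0<\eta<1$, $\epsilon\le1/8$ and at least $2\Delta$ items, as $\theta\to0$ with $\ln(1/\epsilon\theta)=o(\Delta)$. Theorems 4.2 and 5.2 give non-asymptotic statements.*

The statistics begin to help when they determine supports within about $\sqrt\theta$. That error is still far larger than the supports of interest. The upper bounds need only the output of the first $k$ passes of Apriori.

Our second result, in the same regime, allows any fixed list of row averages in addition to the $m$ item supports. Up to a factor $\ln m$, the shortest list that improves the order of the LT bound has length $\exp(\Theta(k_1))$. The shortest list that makes sampling unnecessary has length $\exp(\Theta(k_2))$. Theorems 4.3 and 5.3 also cover the range in between.

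To our knowledge, these are the first sample lower bounds for FIM in the presence of such statistics. They concern the worst case, and do not exclude savings on databases whose statistics happen to take favourable values.

The proofs combine several known tools. The upper bounds use the classical method of control variates. The lower bounds use an Assouad-type hypercube of databases, with a shattering device of the kind found in [14, 18]. Arbitrary lists are handled with the Fourier computation behind Sherstov's pattern matrix method [19], and with the passage from factorization norm to rank used by Lee and Shraibman [12]. The main construction hides many independent bits from all the statistics at once. It controls the transactions containing a target itemset separately from the rest, and this separation locates the first threshold.

## 1.5 Organization

Chapter 2 fixes the model, and Chapter 3 supplies two polynomial estimates. Chapter 4 proves the lower bounds. Chapter 5 gives an algorithm that nearly meets them and derives the thresholds. Chapter 6 concludes.

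# Chapter 2. Problem Formulation

A database $T$ is a finite nonempty multiset of transactions over $m$ items, each of length at most $\Delta$. The support $f_X$ is the fraction of transactions that contain $X$. As in [2], an **$\epsilon$-close solution** is a collection of itemsets with reported supports such that:

- every $X$ with $f_X\ge\theta$ is reported;
- no $X$ with $f_X<(1-\epsilon)\theta$ is reported;
- the reported support of $X$ is within $\epsilon f_X$ of $f_X$.

A **counter** is a rational-valued function $\xi$ of a transaction. Its value on $T$ is its exact average over the rows. Supports, histogram cells and selectivities of arbitrary row predicates are all counters. A list of counters may depend on $m,\Delta,\theta,\epsilon$, but it is fixed before the database is chosen. Some such condition is necessary, since a statistic tailored to the database could simply be a good sample.

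The **shape** of $T$ is its equivalence class under permutations of the items. It determines, for example, the number of maximal frequent itemsets at every threshold.

A miner receives the parameters, the item supports and the values of a list $\mathcal C$ of counters. It draws rows uniformly with replacement, and may decide adaptively when to stop. On every database it must return an $\epsilon$-close solution with probability at least $0.9$. Its cost is the supremum, over databases, of its expected number of draws.

We write $S(\mathcal C)$ for the infimum of this cost over all miners. We write $S_k$ when $\mathcal C$ consists of the supports of all itemsets of size at most $k$, where $k\ge1$.

Throughout, $\theta$ and $\epsilon$ are rational and
$$0<\theta\le\tfrac14,\qquad 0<\epsilon\le\tfrac18,\qquad m\ge2\Delta .$$
The letters $c$ and $C$ denote positive absolute constants.

# Chapter 3. Polynomial Estimates

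A transaction $t$ contains $X$ exactly when $|X\setminus t|=0$. We therefore need to know how well a polynomial of degree $k$ can separate $0$ from $1,\dots,\ell$. We use discrete Chebyshev polynomials, which have been applied to closely related extremal problems (see [11] and the references in [8]).

For $0\le k<\ell$, define
$$R(\ell,k)=\prod_{i=1}^{k+1}\frac{\ell+i}{\ell+1-i},\qquad
\Lambda(\ell,k)=\ln R(\ell,k)=\sum_{i=1}^{k+1}\ln\Big(1+\frac{2i-1}{\ell+1-i}\Big).\tag{3.1}$$
Thus $L=\Lambda(\Delta,k)$. The $i$-th factor equals $(1+y)/(1-y)\ge e^{2y}$, where $y=(2i-1)/(2\ell+1)$. Together with $\ln(1+x)\le x$, this gives
$$\frac{k^2}{\ell}\le\frac{(k+1)^2}{\ell+1/2}\le\Lambda(\ell,k)\le\frac{(k+1)^2}{\ell-k}.\tag{3.2}$$

## 3.1 A Separating Polynomial

**LEMMA 3.1.** *For $0\le k<\ell$, there is a polynomial $p_k$ with rational coefficients, degree at most $k$ and $p_k(0)=1$, such that*
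$$(R(\ell,k)-1)\sum_{x=1}^{\ell}p_k(x)q(x)=q(0)\quad\text{whenever }\deg q\le k.$$
*In particular, $\sum_{x=1}^\ell p_k(x)^2=1/(R(\ell,k)-1)$.*

*Proof.* For $0\le j<\ell$, let $G_j$ be $j!$ times the $j$-th forward difference of $\binom xj\binom{x-\ell}j$. By [20, §2.8], $G_j$ has degree $j$, and these polynomials are orthogonal on $\{0,\dots,\ell-1\}$ with
$$\|G_j\|^2=\sum_{x=0}^{\ell-1}G_j(x)^2=\frac{\ell}{2j+1}\prod_{i=1}^j(\ell^2-i^2).$$
Since $\binom xj$ vanishes at $0,\dots,j-1$, only one term of the difference survives at $x=-1$. Hence $|G_j(-1)|=\prod_{i=1}^j(\ell+i)$, and
$$\frac{G_j(-1)^2}{\|G_j\|^2}=\frac{2j+1}{\ell}\prod_{i=1}^j\frac{\ell+i}{\ell-i}=R(\ell,j)-R(\ell,j-1),$$
where $R(\ell,-1)=1$.

Put $\mathcal K(x)=\sum_{j\le k}G_j(-1)G_j(x-1)/\|G_j\|^2$. Orthogonality gives $\sum_{x=1}^\ell\mathcal K(x)q(x)=q(0)$ whenever $\deg q\le k$. The sum defining $\mathcal K(0)$ telescopes to $R(\ell,k)-1$. Take $p_k=\mathcal K/\mathcal K(0)$. ∎

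## 3.2 A Perturbation Invisible to Low Degrees

For the lower bounds we multiply two of these polynomials. The second has low degree and damps the tail of the first.

**LEMMA 3.2.** *Let $1\le k+1\le\ell/3$ and $\Lambda=\Lambda(\ell,k)$. There is a function $\phi:\{0,1\}^\ell\to\mathbb Q$ with $\phi(0)=1$ such that*

1. *$\sum_u\phi(u)q(u)=0$ for every polynomial $q$ of degree at most $k$;*
2. *$W:=\sum_{u\ne0}|\phi(u)|$ satisfies $W^2\le200(1+\Lambda)e^\Lambda$.*

*Proof.* Let $K=k+1$ and $d=\lfloor\frac18\sqrt{\ell/(1+\Lambda)}\rfloor$, so that $K+d\le\ell/2$. Define $\omega(0)=1$ and
$$\omega(x)=-(R(\ell,k+d)-1)\,p_{k+d}(x)\,p_d(x)\qquad(1\le x\le\ell).$$
For a univariate $q$ of degree at most $k$, Lemma 3.1 applied to $p_dq$ gives $\sum_{x=0}^\ell\omega(x)q(x)=0$.

Set $\phi(u)=\omega(|u|)/\binom\ell{|u|}$. A product of $j$ distinct variables has average $\binom xj/\binom\ell j$ over the points of weight $x$. This is a polynomial of degree $j$ in $x$, which proves (1).

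By Cauchy–Schwarz and Lemma 3.1,
$$W^2\le\frac{R(\ell,k+d)-1}{R(\ell,d)-1}.$$
From (3.2) we have $K\le\sqrt{2\Lambda\ell}$. Hence (3.1) gives
$$\Lambda(\ell,k+d)-\Lambda\le\frac{2Kd+d^2}{\ell/2}\le\frac{\sqrt2}2+\frac1{32}<\frac34 .$$
Since $\ell\ge3$, we also have
$$R(\ell,d)-1\ge\Lambda(\ell,d)\ge\frac{(d+1)^2}{\ell+1/2}\ge\frac1{75(1+\Lambda)}.$$
As $75e^{3/4}<200$, (2) follows. ∎

# Chapter 4. Limitation of Prior Statistics

We first turn a perturbation that the counters cannot detect into a lower bound on the sample size. We then construct such perturbations for the supports of short itemsets and for arbitrary lists.

## 4.1 Hiding Frequent Itemsets

Fix an integer $r\ge1$, a set $J$ of at most $m-2r$ items, and an itemset $X\subseteq J$. A **$\gamma$-witness** is a rational-valued function $\psi$ on the subsets of $J$, vanishing on those with more than $\Delta-2r$ items, such that
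$$\sum_t\psi(t)=0,\quad\sum_{t\supseteq X}\psi(t)=1,\quad
A_1:=\sum_{t\supseteq X}|\psi(t)|\le3,\quad A_0:=\sum_{t\not\supseteq X}|\psi(t)|\le\frac1\gamma .$$
Note that $A_0,A_1\ge1$.

Take $2r$ *selector* items $(j,b)$ outside $J$, where $1\le j\le r$ and $b=\pm1$. Let $B_{j,b}$ consist of all selectors except $(j,b)$. We call a counter $\xi$ **blind** to $\psi$ if
$$\sum_t\psi(t)\,\xi(B_{j,b}\cup t)=0\quad\text{for all }j,b.$$

Assume $\gamma\ge8\epsilon\theta$, and put $\lambda=4\epsilon\theta\le\theta/2$. Define a probability distribution on the subsets of $J$ by
$$\mu(t)=\begin{cases}(2\theta-\lambda)\,|\psi(t)|/A_1,&t\supseteq X,\\ (1-2\theta+\lambda)\,|\psi(t)|/A_0,&t\not\supseteq X.\end{cases}$$
The two coefficients of $|\psi(t)|$ are at least $\theta/2$ and $\gamma/2$ respectively, so $\mu\ge\lambda|\psi|$. Hence, for each $\sigma\in\{\pm1\}^r$,
$$P_\sigma(B_{j,b}\cup t)=\frac{\mu(t)+b\,\sigma_j\lambda\,\psi(t)}{2r}\tag{4.1}$$
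is a distribution on transactions of length at most $\Delta$. Its probabilities are rational. Clearing a common denominator gives databases $T_\sigma$ with equal numbers of rows.

**CLAIM 4.1.1.** *All the $T_\sigma$ have the same shape, and each counter blind to $\psi$ has the same value on all of them.*

*Proof.* Exchanging the items $(j,1)$ and $(j,-1)$ exchanges $B_{j,1}$ with $B_{j,-1}$ and fixes the other selector sets. It therefore just changes the sign of $\sigma_j$. The second statement follows from (4.1). ∎

For $\tau\in\{\pm1\}^r$, let $Y_\tau=X\cup\{(j,-\tau_j):1\le j\le r\}$. Write $d_H$ for Hamming distance.

**CLAIM 4.1.2.** *An $\epsilon$-close solution for $T_\sigma$ contains $Y_\sigma$, and contains no $Y_\tau$ with $d_H(\sigma,\tau)>r/4$.*

*Proof.* The transaction $B_{j,b}\cup t$ contains $Y_\tau$ exactly when $b=\tau_j$ and $t\supseteq X$. Thus
$$f_{Y_\tau}=\frac1{2r}\sum_{j=1}^r(2\theta-\lambda+\tau_j\sigma_j\lambda)=\theta-4\epsilon\theta\,\frac{d_H(\sigma,\tau)}r.\qquad∎$$

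A miner must therefore learn most of $\sigma$, and only the sample carries any information about it.

**LEMMA 4.1.** *Let $\psi$ be a $\gamma$-witness with $\gamma\ge8\epsilon\theta$. If the item supports and the counters of $\mathcal C$ are blind to $\psi$, then*
$$S(\mathcal C)\ge\frac{r\,\min\{\theta,\gamma^2\}}{32000\,(\epsilon\theta)^2}.$$
*The bound holds even if the miner is given the shape and need not report supports.*

*Proof.* By Claim 4.1.1, the miner starts with the same information on every $T_\sigma$. Let $Q(B_{j,b}\cup t)=\mu(t)/(2r)$. The $\chi^2$-divergence of $P_\sigma$ from $Q$ is the same for all $\sigma$, namely
$$\chi^2=\lambda^2\sum_{\psi(t)\ne0}\frac{\psi(t)^2}{\mu(t)}
=\lambda^2\Big(\frac{A_1^2}{2\theta-\lambda}+\frac{A_0^2}{1-2\theta+\lambda}\Big).$$
Consequently
$$\chi^2\le16(\epsilon\theta)^2\Big(\frac6\theta+\frac2{\gamma^2}\Big)\le\frac{128(\epsilon\theta)^2}{\min\{\theta,\gamma^2\}}.\tag{4.2}$$

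Suppose the miner has finite cost $\bar n$. Abort it if it asks for more than $n=\lfloor10\bar n\rfloor$ rows. By Markov's inequality, it still succeeds with probability at least $0.8$.

Let $\hat\sigma$ be the lexicographically first $\tau$ for which $Y_\tau$ is reported, with a fixed default if there is none. Let $E_\sigma$ be the event $d_H(\hat\sigma,\sigma)\le r/4$. Claim 4.1.2 and Cauchy–Schwarz give
$$0.64\le P_\sigma^{\,n}(E_\sigma)^2\le(1+\chi^2)^n\,Q^n(E_\sigma),$$
where the probabilities include the miner's own randomness.

Under $Q^n$, the law of $\hat\sigma$ does not depend on $\sigma$. Averaging over $\sigma$ and applying Hoeffding's inequality, we obtain
$$0.64\le e^{n\chi^2}\Pr[\mathrm{Bin}(r,\tfrac12)\le r/4]\le e^{n\chi^2}\min\{\tfrac12,e^{-r/8}\}.$$
Hence $n\chi^2\ge\max\{0.24,\ r/8-0.45\}\ge r/25$. Now use (4.2) and $n\le10\bar n$. ∎

## 4.2 Supports of Short Itemsets

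The selectors and $X$ compete for room in a transaction. More selectors hide more bits, while a longer $X$ is better concealed from the short itemsets. Two ways of dividing the room give the following bounds.

**THEOREM 4.2.** *Let $\Delta\ge24$ and $k+1\le\Delta/4$, and let $L$ be as in (1.1).*

*(a) If $32000(1+L)e^L\le(\epsilon\theta)^{-2}$, then*
$$S_k\ge\frac c{(1+L)^2}\cdot\frac{\Delta\min\{\theta,e^{-L}\}}{(\epsilon\theta)^2}.$$

*(b) Let $0<\eta<1$. If $L\le(1-\eta)\ln(1/\theta)$, $\eta\Delta\ge8$ and $\epsilon^2\theta\le\eta/38400$, then*
$$S_k\ge c\,\eta^2\frac{\Delta}{\epsilon^2\theta}.$$

*Both bounds hold even if the miner is given the shape and need not report supports.*

*Proof.* Let $1\le r\le\Delta/8$ and $\ell=\Delta-2r$, so that $k+1\le\ell/3$. Take $X=J$ of size $\ell$. With $\phi$ from Lemma 3.2, set $\psi(t)=\phi(u)$, where $u$ is the indicator vector of $J\setminus t$. Then $A_1=1$ and $A_0=W$, so $\psi$ is a $\gamma$-witness whenever $W\le1/\gamma$.

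If $|Y|\le k$, the indicator of $Y\subseteq B_{j,b}\cup t$ is a polynomial of degree at most $k$ in $u$. All the given supports are therefore blind to $\psi$.

It remains to estimate $W$. For $i\le k+1$ we have $\ell+1-i\ge\Delta/2$, and so
$$\frac{\Delta+1-i}{\ell+1-i}\le1+\frac{4r}\Delta.$$
Apply $\ln(1+\beta x)\le\beta\ln(1+x)$, valid for $\beta\ge1$ and $x\ge0$, to each term of (3.1). This gives $\Lambda(\ell,k)\le(1+4r/\Delta)L$, whence
$$W^2\le300(1+L)\,e^{(1+4r/\Delta)L}.\tag{4.3}$$

(a) Take $r=\lfloor\Delta/(8(1+L))\rfloor$. By (3.2), $L\le\Delta/12$. Thus $r\ge1$, and hence $r\ge\Delta/(16(1+L))$. By (4.3) we may take $\gamma^{-2}=500(1+L)e^L$. The hypothesis says exactly that $\gamma\ge8\epsilon\theta$, so Lemma 4.1 gives the bound.

(b) Take $r=\lfloor\eta\Delta/8\rfloor\ge\eta\Delta/16$, and write $y=\ln(1/\theta)$. Since $(1+\eta/2)(1-\eta)\le1-\eta/2$, (4.3) gives
$$W^2\le\frac{300(1+y)e^{-\eta y/2}}\theta\le\frac{600}{\eta\theta}.$$
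We may take $\gamma^2=\eta\theta/600$, which is at least $(8\epsilon\theta)^2$ by hypothesis. Lemma 4.1 again gives the bound. ∎

## 4.3 Arbitrary Counters

An arbitrary list might contain the support of the very itemset $X$ used above. We therefore prepare many candidate witnesses, arranged as in a pattern matrix [19]. One of them is nearly orthogonal to all the counters, and a small correction makes it exactly orthogonal. We give the computation in full because we need separate bounds on $A_0$ and $A_1$.

**THEOREM 4.3.** *There is an absolute constant $c>0$ with the following property. Suppose $e^{-c\Delta}\le\gamma\le c$ and $\gamma\ge8\epsilon\theta$. Then every list $\mathcal C$ of at most $\exp(c\sqrt{\Delta\ln(1/\gamma)})$ counters satisfies*
$$S(\mathcal C)\ge c\,\frac{\Delta\min\{\theta,\gamma^2\}}{(\epsilon\theta)^2}.$$
*This holds even if the miner is given the shape and need not report supports.*

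*Proof.* Put
$$y=\ln(1/\gamma),\qquad\ell=r=\lfloor\Delta/4\rfloor,\qquad K=\lfloor\sqrt{\ell y/2}\rfloor .$$
The hypotheses give $\ln(1/c)\le y\le c\Delta$. For small $c$, both $y$ and $\Delta/y$ are therefore large, and $\sqrt{\Delta y}/4\le K\le\ell/3$.

By (3.2), $\Lambda(\ell,K-1)\le y$. Lemma 3.2 with $k=K-1$ gives $\phi$ with $W^2\le200(1+y)/\gamma$. For small $c$ this implies
$$2W+1\le1/\gamma.\tag{4.4}$$

*The candidates.* Let $J=[\ell]\times\{1,2\}\times\{0,1\}$. For $z\in\{0,1\}^{[\ell]\times\{1,2\}}$, let
$$t_z=\{(i,e,z_{i,e}):i\in[\ell],\ e\in\{1,2\}\}.$$
Then $|t_z|=2\ell\le\Delta-2r$ and $|J|+2r\le m$. For $a\in\{1,2\}^\ell$ and $w\in\{0,1\}^\ell$, write $z_a=(z_{i,a_i})_{i\in[\ell]}$ and define
$$X_{a,w}=\{(i,a_i,w_i):i\in[\ell]\},\qquad\Psi_{a,w}(z)=2^\ell\phi(z_a\oplus w).$$

Expectations, inner products and norms in $z$ refer to the uniform distribution. Let $I(z)$ be the indicator of $X_{a,w}\subseteq t_z$, which is the event $z_a=w$. Then
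$$\mathbf E[\Psi_{a,w}I]=\mathbf E[|\Psi_{a,w}|I]=1,\qquad\mathbf E[|\Psi_{a,w}|(1-I)]=W.\tag{4.5}$$

*Choosing a candidate.* For $H\subseteq[\ell]$, let $\chi_H$ be the parity character and put $\tilde\phi(H)=\sum_u\phi(u)\chi_H(u)$. This coefficient vanishes when $|H|<K$, and always $|\tilde\phi(H)|\le1+W$. Write $H_a=\{(i,a_i):i\in H\}$. For a function $v(z)$ with Fourier coefficients $\hat v$,
$$\langle\Psi_{a,w},v\rangle=\sum_H\tilde\phi(H)\chi_H(w)\,\hat v(H_a).$$

Choose $a$ and $w$ uniformly and independently. A given subset of $[\ell]\times\{1,2\}$ can equal $H_a$ for only one $H$, and it does so with probability at most $2^{-|H|}$. Parseval's identity, first in $w$ and then in $z$, gives
$$\mathbf E_{a,w}\langle\Psi_{a,w},v\rangle^2=\sum_H\tilde\phi(H)^2\,\mathbf E_a\hat v(H_a)^2\le(1+W)^22^{-K}\|v\|_2^2.\tag{4.6}$$

Let $V$ be spanned by the constant function, the indicators of the items of $J$ in $t_z$, and the functions $z\mapsto\xi(B_{j,b}\cup t_z)$ for all $\xi\in\mathcal C$ and all $j,b$. Its dimension is at most
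$$1+4\ell+2r|\mathcal C|\le3\Delta e^{c\sqrt{\Delta y}}.$$
Let $\Pi$ be the orthogonal projection onto $V$. Sum (4.6) over an orthonormal basis of $V$ and use (4.4):
$$\mathbf E_{a,w}\|\Pi\Psi_{a,w}\|_2^2\le3\Delta\,e^{c\sqrt{\Delta y}+2y}\,2^{-\sqrt{\Delta y}/4}\le\frac14 .$$
The last inequality holds for small $c$, because $y\le\sqrt c\sqrt{\Delta y}$ and $\Delta$ is large. Fix $a,w$ with $\|\Pi\Psi_{a,w}\|_2\le1/2$. Then $\mathbf E|\Pi\Psi_{a,w}|\le1/2$ as well.

*The correction.* Put $\Psi'=\Psi_{a,w}-\Pi\Psi_{a,w}$. It is orthogonal to $V$. It is also rational-valued, since $V$ has a rational spanning set. By (4.5), $\kappa:=\mathbf E[\Psi'I]\ge1/2$.

Define $\psi(t_z)=4^{-\ell}\Psi'(z)/\kappa$, and let $\psi$ vanish on the other subsets of $J$. With $X=X_{a,w}$, we have $\sum_t\psi(t)=0$ and $\sum_{t\supseteq X}\psi(t)=1$. Moreover,
$$A_1\le\frac{3/2}{\kappa}\le3,\qquad A_0\le\frac{W+1/2}{\kappa}\le\frac1\gamma .$$
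So $\psi$ is a $\gamma$-witness. By the choice of $V$, the item supports and all counters of $\mathcal C$ are blind to it. Lemma 4.1 completes the proof. ∎

# Chapter 5. Residual Sampling Algorithm

We now show that a one-shot sampling algorithm comes close to the bounds of Chapter 4.

## 5.1 High level Description

Say that the statistics have **error $\gamma$** if, for every $X$ with $|X|\le\Delta$, some linear combination $g_X$ of the counters and the constant function satisfies
$$\big|\mathbf 1[X\subseteq t]-g_X(t)\big|\le\gamma\quad\text{for all }|t|\le\Delta .$$
The database average $\bar g_X$ of $g_X$ is known exactly, so only the residual has to be sampled. Given rows $t_1,\dots,t_n$, we estimate $f_X$ by
$$\hat f_X=\bar g_X+\frac1n\sum_{i=1}^n\big(\mathbf 1[X\subseteq t_i]-g_X(t_i)\big).$$
There are two exceptions. If $\gamma^2>\theta$, we use the plain sample support. If $\gamma\le\epsilon\theta/2$, we draw no rows and use $\bar g_X$.

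## 5.2 Algorithm

The acceptance threshold is the relaxed one of [4].

> **Algorithm 1: Residual Sampling**
>
> 1. Draw $n$ rows. Report the empty itemset with support $1$.
> 2. For $j=1,\dots,\Delta$:
>    - Form the candidates of size $j$ by adding one $\theta$-frequent item to a reported itemset of size $j-1$.
>    - Report each candidate $X$ with $\hat f_X\ge(1-\epsilon/2)\theta$, together with $\hat f_X$.

**LEMMA 5.1.** *Suppose the statistics have error $\gamma$. Algorithm 1 returns an $\epsilon$-close solution with probability at least $1-1/h$ when*
$$n\ge\frac{12\min\{\theta,\gamma^2\}}{(\epsilon\theta)^2}\,\ln\frac{2^{\Delta+2}\Delta h}{\theta^2}.$$
*If $\gamma\le\epsilon\theta/2$, it succeeds with certainty and needs no sample.*

*Proof.* Call $X$ *accurate* if $|\hat f_X-f_X|\le\frac\epsilon2\max\{f_X,\theta\}$. An accurate candidate is accepted if $f_X\ge\theta$ and rejected if $f_X<(1-\epsilon)\theta$. If it is accepted, then $f_X\ge\theta/2$, so its error is at most $\epsilon f_X$.

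Let $\mathcal F$ consist of the sets $X'\cup\{i\}$ of size at most $\Delta$ with $f_{X'}\ge(1-\epsilon)\theta$ and $f_{\{i\}}\ge\theta$. This family does not depend on the sample. Suppose all its members are accurate. By induction on $j$, every candidate lies in $\mathcal F$ and every frequent itemset is reported. The output is then $\epsilon$-close.

We count $\mathcal F$ as in [4]. The supports of all itemsets sum to at most $2^\Delta$, and those of single items sum to at most $\Delta$. Hence $|\mathcal F|\le2^{\Delta+1}\Delta/\theta^2$.

If $\gamma\le\epsilon\theta/2$, every estimate is accurate. Otherwise, if $\gamma^2\le\theta$, the residuals lie in $[-\gamma,\gamma]$. Hoeffding's inequality bounds the probability that a given $X$ is inaccurate by $2\exp(-n\epsilon^2\theta^2/(8\gamma^2))$. If $\gamma^2>\theta$, the Chernoff bound gives $2\exp(-n\epsilon^2\theta/12)$. A union bound over $\mathcal F$ finishes the proof. ∎

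## 5.3 Using the Supports of Short Itemsets

Take $p_k$ from Lemma 3.1 with $\ell=\Delta$, and put $g_X(t)=p_k(|X\setminus t|)$. This is a polynomial of degree at most $k$ in the indicators of the items of $X$. Its average is thus a linear combination of the supports of subsets of $X$ of size at most $k$.

If $X\subseteq t$, then $g_X(t)=1$. Otherwise $|g_X(t)|\le(e^L-1)^{-1/2}$ by Lemma 3.1. So these statistics have error $(e^L-1)^{-1/2}$. Considering $e^L\ge2$ and $e^L<2$ separately shows that
$$\min\{\theta,(e^L-1)^{-1}\}\le2\min\{\theta,e^{-L}\}.$$
Lemma 5.1 with $h=10$ now gives the following.

**THEOREM 5.2.** *For $1\le k<\Delta$,*
$$S_k\le C\,\frac{(\Delta+\ln(1/\theta))\min\{\theta,e^{-L}\}}{(\epsilon\theta)^2}.$$
*If $e^L\ge1+4/(\epsilon\theta)^2$, then $S_k=0$.*

**Comment.** A candidate with an infrequent subset of size at most $k$ can be discarded at once. For every other candidate, the first $k$ passes of Apriori have already counted all the subsets needed for $\bar g_X$. Their output therefore suffices for Theorem 5.2.

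## 5.4 Using Fewer Counters

There are roughly $\binom mk$ short itemsets. The same accuracy can be obtained from a list whose length is close to the limit set by Theorem 4.3.

We use the Johnson–Lindenstrauss lemma [9] in its inner product form. For $0<\delta<1$, any $M\ge2$ vectors of norm at most $1$ can be mapped into dimension $O(\delta^{-2}\ln M)$ so that each inner product changes by at most $\delta$.

**THEOREM 5.3.** *There are absolute constants $c,C>0$ with the following property. For $e^{-c\Delta}\le\gamma\le c$, some list $\mathcal C$ of at most $\exp(C\sqrt{\Delta\ln(1/\gamma)})\ln m$ counters satisfies*
$$S(\mathcal C)\le C\,\frac{(\Delta+\ln(1/\theta))\min\{\theta,\gamma^2\}}{(\epsilon\theta)^2}.$$
*If $\gamma\le\epsilon\theta/2$, this list has $S(\mathcal C)=0$.*

*Proof.* By Lemma 5.1, it suffices to construct a list with error $\gamma$. Let $k=\lceil\sqrt{\Delta\ln(5/\gamma^2)}\rceil$, which is less than $\Delta$ for small $c$. By (3.2), $e^L-1\ge4/\gamma^2$. Hence the matrix
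$$F(X,t)=p_k(|X\setminus t|),\qquad|X|,|t|\le\Delta,$$
is entrywise within $\gamma/2$ of $\mathbf 1[X\subseteq t]$.

Say that a matrix has *weight at most $B$* if its entries can be written as $\langle u_X,v_t\rangle$ with all vectors of norm at most $\sqrt B$. Such bounds add under sums, by concatenating the vectors. They multiply under entrywise products, by taking tensor products. The matrix $|X\setminus t|=|X|-|X\cap t|$ has weight at most $2\Delta$.

Let $\rho=\lfloor\Delta/k\rfloor\ge\Delta/(2k)$. Newton interpolation at $0,\rho,\dots,k\rho$ gives
$$p_k(x)=\sum_{j=0}^kd_j\binom{x/\rho}j,\qquad|d_j|\le2^j,$$
because $|p_k|\le1$ at these nodes. The matrix $|X\setminus t|/\rho$ has weight at most $4k$. Its entrywise $j$-th binomial coefficient therefore has weight at most
$$\frac{4k(4k+1)\cdots(4k+j-1)}{j!}\le2^{5k}.$$
Thus $F$ has weight at most $B=2^{6k+1}$.

Scale the at most $2(m+1)^\Delta$ vectors $u_X,v_t$ by $B^{-1/2}$, apply the Johnson–Lindenstrauss lemma with $\delta=\gamma/(4B)$, and scale back. Then round the coordinates to rationals, changing each inner product by at most a further $\gamma/4$. We obtain vectors $u'_X,v'_t$ with
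$$|\langle u'_X,v'_t\rangle-\mathbf 1[X\subseteq t]|\le\gamma .$$
Their dimension is
$$O(B^2\gamma^{-2}\Delta\ln m)\le\exp\big(C\sqrt{\Delta\ln(1/\gamma)}\big)\ln m.$$
Take the coordinates of $t\mapsto v'_t$ as the counters. ∎

## 5.5 The Two Thresholds

Putting the upper and lower bounds together yields the results announced in Chapter 1.

**COROLLARY 5.4.** *Under the assumptions of Chapter 2, fix $0<\eta<1$ and let $\theta\to0$ with $\ln(1/\epsilon\theta)=o(\Delta)$. Then the following hold eventually.*

1. *The entries of Table 1.1 are valid. Moreover, $S_k=O(\theta^{2\eta}\Delta/(\epsilon^2\theta))$ for $k\ge(1+\eta)k_1$, and $S_k/\Delta\to\infty$ for $k\le(1-\eta)k_2$.*
2. *Every list of at most $e^{ck_1}$ counters requires $\Omega(\Delta/(\epsilon^2\theta))$ samples. Some list of at most $e^{Ck_1}\ln m$ counters requires only $O(\Delta/\epsilon^2)$.*
3. *Every list of at most $e^{ck_2}$ counters requires $\Omega(\Delta)$ samples. Some list of at most $e^{Ck_2}\ln m$ counters requires none.*

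*Proof.* In this regime $k_1\to\infty$ and $k_2=o(\Delta)$. If $k\le(1-\eta)k_1$, then (3.2) eventually gives $L\le(1-\eta)\ln(1/\theta)$, so Theorem 4.2(b) applies.

If $k\le(1-\eta)k_2$, then eventually $L\le2(1-\eta)\ln(1/\epsilon\theta)$. Theorem 4.2(a) applies, and it matches Theorem 5.2 within a factor $O((1+L)^2)$. It also shows that
$$\frac{S_k}\Delta\ge\frac{c\min\{(\epsilon\theta)^{-1},(\epsilon\theta)^{-2\eta}\}}{(1+L)^2}\longrightarrow\infty .$$

The remaining assertions of (1) follow from Theorem 5.2 and $L\ge k^2/\Delta$. The case $k\ge\Delta$ is trivial, since all supports are then known.

For (2), use Theorem 4.3 with $\gamma=\sqrt\theta$ and Theorem 5.3 with $\gamma=\theta$. For (3), use them with $\gamma=8\epsilon\theta$ and $\gamma=\epsilon\theta/2$ respectively. ∎

# Chapter 6. Conclusions

We have measured how far prior statistics can lower the worst-case sample size for $\epsilon$-close mining, at small support thresholds and with long transactions. Knowing the shape of the database, together with any fixed list of $\exp(c\sqrt{\Delta\ln(1/\theta)})$ exact counters, saves at most a constant factor over the LT bound. An adaptive stopping rule does not change this. For the supports of short itemsets, savings begin at size $\sqrt{\Delta\ln(1/\theta)}$. The sample size then falls roughly in proportion to $e^{-k^2/\Delta}$, and it reaches zero at size $\sqrt{2\Delta\ln(1/\epsilon\theta)}$.

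Three questions remain open. Between the thresholds our bounds differ by a factor $O((1+L)^2)$. For arbitrary counters the constant in the exponent is undetermined. Finally, the hard databases may have very many rows, and we do not know how the trade-off changes when the number of rows is bounded.
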